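# OPTIMAL SUMMARIES FOR CAPABILITY DISCOVERY IN LARGE AGENT COLLECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator searching $K$ groups for a qualified agent reads a short summary of each group for free, but pays for every member it inspects. The existing guarantee for this problem uses sketches of dimension $O(A\beta^{-2}\log K)$, where $\beta$ is the density of qualified members that must be detected and $A$ bounds the number of labels a task accepts. The accompanying lower bound fixes $A$ and covers only one Gaussian readout per group. We determine the optimal size over all locally computed summaries and all coordinators. Let $q$ be the target fraction and $H=\min\{K,\beta/q\}$. At any fixed failure probability, a budget of $\lambda/\beta$ queries requires, and is achievable with,

$$\Theta\Big(\frac1\beta\Big[\log\frac H\lambda+r\log\Big(1+\frac Ar\Big)\Big]\Big)\ \text{ bits per group},\qquad r=\frac{\log H}{\log\lambda},$$

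for all $\lambda$ between a constant and a constant fraction of $H$. The optimum is attained by an additive sketch with Cauchy codewords, of which only the signs are published. At a cost of $O(1/\beta)$ queries, its dimension is linear in $1/\beta$, logarithmic in $A$, and independent of the number of quality levels.

## 1 INTRODUCTION

Registries of models, tools and agents are too large to search one profile at a time. Anonymous (2026) formalized a two-tier alternative. Each of $K$ groups publishes a summary before the task is known, and a coordinator uses the summaries to decide which groups to sample. Their algorithm, SIEVE, sums random phasor codewords and reads each sum through an inner product. It fails with probability at most $\delta$ and uses at most $\lceil16\beta^{-1}\log(2/\delta)\rceil$ queries once

$$d\ \ge\ 512\,A\,\beta^{-2}\log\frac{4K(L+1)}{\delta},$$

where $L+1$ is the number of quality levels. Their main theorem shows that, for fixed $A,L,\delta$, the order $\beta^{-2}\log K$ is necessary in a Gaussian model of that inner product. They note that the restriction on the readout cannot be dropped from their lower bound.

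We ask how much a group must publish when neither the summary nor the way it is read is restricted. One exact real number can encode an entire group, so we count bits. Our sketch publishes one bit per coordinate, so its size is also its dimension. We make three contributions.

- **A smaller additive sketch.** With the same query limit and drift tolerance as SIEVE, dimension $O(\beta^{-1}\log K\cdot\log(2+A/\log K))$ suffices for fixed $\delta$. Moreover, $K$ can be replaced by $H=\min\{K,\beta/q\}$ when $H\ge2$ (Secs. 3–5).
- **A lower bound without a readout model.** This size is necessary for every local encoding, linear or not, and every adaptive coordinator, even when queries are counted in expectation (Sec. 5).
- **The full trade-off.** The bounds match simultaneously in $K$, $q$, $\beta$, $A$ and the query budget. The matching range runs, up to constants, from the cost of sampling the right group to the cost of searching without summaries (Thm. 2).

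Sec. 2 reviews earlier work, Sec. 6 compares the bounds, and Sec. 7 concludes. Proofs omitted from the main text are in the Appendix.

## 2 RELATED WORK

Publishing a compact filter per server to avoid needless requests goes back at least to Fan et al. (2000). Space lower bounds for a single membership filter begin with Carter et al. (1978), and Guo & Li (2026) give the exact rate for general error measures. Pagh et al. (2014) study summaries for set intersection, and Dasgupta et al. (2012) study one-way sparse disjointness. Megow et al. (2026) trade summary bits against comparisons in binary search. These results concern one or a few summarized sets, or a single distribution. A discovery coordinator can instead sample many groups adaptively, and can succeed without classifying any of them correctly.

The mass of a set named after sketching can be estimated by count-min sketches (Cormode & Muthukrishnan, 2005), priority sampling (Duffield et al., 2007), set-query sketches (Price, 2011), and sketches for subset norms (Braverman et al., 2018). Existing tools already improve the exponent of $\beta$ in SIEVE's bound, as Sec. 6 explains.

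Our construction borrows several ideas. Cauchy sketches are due to Indyk (2006). Signs of stable projections were studied by Li et al. (2013) and used for sparse recovery by Li (2015). Exposing a label through a random heavy-tailed scale is the idea of precision sampling (Andoni et al., 2011), and correlating signs with Gaussian vectors is standard in one-bit sensing (Plan & Vershynin, 2013).

Our lower bound compares a planted run with a null run, as Anonymous (2026) do. It also uses the chain-rule argument for augmented indexing (Miltersen et al., 1998; Jayram & Woodruff, 2013), an entropy inequality of Bristiel & Caputo (2024), and the tensorization of strong data processing (Ahlswede & Gács, 1976).

**Positioning of This Work:** The model and the closest result are those of Anonymous (2026). To our knowledge, the matching trade-off is new. It rests on two further ingredients: an estimator that pays $\log\binom{A+k}{k}$ to search for $k$ exposed labels, and a reduction showing that adaptive member queries cannot substitute for missing summary bits.

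## 3 PROBLEM FORMULATION

There are $K$ nonempty strata, with sizes $n_c$ and weights $\pi_c=n_c/\sum_{c'}n_{c'}$. Each member has a label in a finite set $\Sigma$. A task $\tau$ declares at most $A$ labels feasible and gives each a quality in $\mathcal X_L=\{0,1/L,\dots,1\}$. Let $\Sigma_{\tau,x}$ be the set of feasible labels of quality at least $x$, and let $T_c(x)$ be the fraction of stratum $c$ with a label in that set. Put

$$T^{(\beta)}(x):=\sum_c\pi_cT_c(x)\mathbf 1\{T_c(x)\ge\beta\},\qquad x^\star:=\max\{x\in\mathcal X_L:T^{(\beta)}(x)\ge q\}.$$

Here $q,\beta\in(0,1]$. An instance is *feasible* if $T^{(\beta)}(0)\ge q$. We call $H:=\min\{K,\beta/q\}$ the *effective number of strata*.

### 3.1 Strata Access and Summaries

**Assumption 1 (Queries).** Querying a stratum reveals the label of a uniformly random unrevealed member, if one remains. The coordinator may output a revealed member, or a *blind pick*, which is a uniformly random unrevealed member of a stratum it names.

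**Assumption 2 (Registry).** The sizes are public. Stratum $c$ publishes a summary $M_c$ computed from its own label counts, its index, the public parameters and a public random string. The summary may depend on the task class but not on the task. Populations and tasks are independent of the random string.

**Assumption 3 (Drift).** Let $T_c^0(x)$ be the value of $T_c(x)$ when $M_c$ was built. Then $|T_c^0(x)-T_c(x)|\le\Delta$ for all $c,x$. The population is fixed during a run.

### 3.2 Sketch Construction

A codeword has $m$ blocks of length $\ell$, so $d=m\ell$. For each $\sigma\in\Sigma$ and $j\in[m]$, independently draw $Z_{\sigma j}\sim\mathcal N(0,1)$ and $G_{\sigma j}\sim\mathcal N(0,I_\ell)$. Writing $\sigma(i)$ for the label of member $i$, define

$$t_{\sigma j}:=\frac{G_{\sigma j}}{|Z_{\sigma j}|},\qquad S_{cj}:=\sum_{i\in c}t_{\sigma(i)j},\qquad M_{cj}:=\operatorname{sign}(S_{cj})\in\{\pm1\}^\ell .$$

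Each block of a codeword is an isotropic Cauchy vector. The stratum maintains $S_c$ under arrivals, departures and mergers by addition and subtraction, and publishes only the $d$ signs.

Fix a stratum, and let $p_\sigma$ be its label frequencies when the sketch is built. With $\mu:=\sqrt{2/\pi}$, define the observable *readout* and the unobserved *amplitude*

$$\xi_{\sigma j}:=\frac{\langle G_{\sigma j},M_{cj}\rangle}{\mu\ell},\qquad \alpha_{\sigma j}:=\frac{p_\sigma/|Z_{\sigma j}|}{\big(\sum_{\sigma'}p_{\sigma'}^2/Z_{\sigma' j}^2\big)^{1/2}}.$$

**Proposition 1.** *For every $\sigma$ and $j$, $\ \mathbb E[\xi_{\sigma j}\mid Z]=\alpha_{\sigma j}$ and $\mathbb E[\alpha_{\sigma j}^2]=p_\sigma$.*

The proof is in App. A.2. Since $\sum_\sigma\alpha_{\sigma j}^2=1$, each block acts like one fractional sample from the stratum. Adding up all squared readouts would accumulate too much noise. However, the coordinator knows where each label is likely to be visible, namely in the blocks where $|Z_{\sigma j}|$ is small.

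Fix an integer $k$. A *witness* at level $x$ is a set $W\subseteq\Sigma_{\tau,x}\times[m]$ of at most $k$ pairs that takes, for each label $\sigma$, some number $k_\sigma\ge0$ of the blocks with smallest $|Z_{\sigma j}|$. A witness is determined by the numbers $k_\sigma$, so there are at most $\binom{A+k}{k}$ witnesses. Our statistic is

$$\hat T_c(x):=\frac1m\max_W\sum_{(\sigma,j)\in W}\xi_{\sigma j}^2 .$$

It is non-increasing in $x$. Given the sorted readouts, a knapsack recursion over the labels in decreasing order of quality computes it at all levels in $O(Ak^2)$ operations.

**Lemma 1.** *Let $\kappa\ge1$ and $0<\varepsilon\le\gamma<1$. Set*

$$m=\Big\lceil\frac1\beta\max\Big\{43\log\frac3\gamma,\ \frac{18\log(2/\varepsilon)}{\log(e\kappa)}\Big\}\Big\rceil,\qquad y=\beta m,\qquad k=\lfloor30y\rfloor,$$

$$\ell=\Big\lceil5000\Big(30\log\Big(4+\frac{4A}{y}\Big)+\frac1y\log\frac3\varepsilon\Big)\Big\rceil .$$

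*Then for each fixed stratum, task and level:*

*(i) if $T_c^0(x)\ge7\beta/8$, then $\mathbb P(\hat T_c(x)<\beta/2)\le\gamma$;*

*(ii) if $T_c^0(x)\le\beta/(4\kappa)$, then $\mathbb P(\hat T_c(x)\ge\beta/2)\le\varepsilon$.*

App. A.3 proves this by bounding the noise uniformly over witnesses and then analyzing the amplitudes.

### 3.3 Success Criteria: Goal, Budget, and Summary Size

**Definition 1 (Success).** A coordinator is *successful* if, on every feasible instance, it outputs a member with label in $\Sigma_{\tau,x^\star}$ with probability at least $1-\delta$.

**Definition 2 (Decision-sufficient size).** Given $K,A,L,q,\beta,\delta$, let $b^*(B)$ be the least $b$ with the following property. For every label set and every task class with at most $A$ feasible labels per task, there are $b$-bit summaries and a successful coordinator that makes at most $B$ queries in expectation on every feasible instance with $\Delta=0$.

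## 4 SIGN-INFORMED RANKING AND VERIFICATION ALGORITHM

SHORTLIST (Alg. 1) gives each stratum a score, the highest quality level its summary supports (Line 1). It keeps the best-scoring $\kappa/H$ fraction of a base distribution (Lines 2–3), samples from that part, and returns the best member it sees (Lines 4–5). The parameter $\kappa\in[1,H]$ trades queries for bits. The algorithm never estimates $x^\star$, so the analysis needs accuracy at only one level. This removes the dependence on $L$.

**Algorithm 1** SHORTLIST$(\tau,q,\beta,\delta,\kappa)$

1. **Score:** set $\hat x_c:=\max\{x:\hat T_c(x)\ge\beta/2\}$, or $-1$ if there is no such level.
2. Set $\nu_c:=1/K$ for all $c$ if $K\le\beta/q$, and $\nu_c:=\pi_c$ otherwise.
3. **Rank:** visit the strata in decreasing order of score. Give stratum $c$ the largest weight $\omega_c\le\nu_c$ that keeps the total weight at most $\kappa/H$.
4. **Verify:** make $Q:=\lceil16\kappa\beta^{-1}\log(2/\delta)\rceil$ queries, each to an independently drawn stratum, choosing $c$ with probability $\omega_cH/\kappa$.
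5. Return a revealed feasible member of highest quality. If there is none, declare failure.

## 5 THEORETICAL GUARANTEES

We first bound the cost and the dimension of SHORTLIST, and then show that no scheme does better.

**Theorem 1 (SHORTLIST guarantees).** *Let $1\le\kappa\le H$ and $\Delta\le\beta/(8\kappa)$. Use the sketch of Lem. 1 with $\gamma=\delta/8$ and $\varepsilon=\delta\kappa/(8H)$. Then SHORTLIST is successful and makes $\lceil16\kappa\beta^{-1}\log(2/\delta)\rceil$ queries. With an absolute implied constant,*

$$d=O\Big(\frac1\beta\Big[\log\frac{eH}{\kappa\delta}+r_0\log\Big(1+\frac A{r_0}\Big)\Big]\Big),\qquad r_0:=\log\frac e\delta+\frac{\log H}{\log(e\kappa)}.$$

*Proof.* Write $T_c=T_c(x^\star)$ and define

$$\mathcal G=\{c:T_c\ge\beta\},\qquad \mathcal B=\{c:T_c<\beta/(8\kappa)\},\qquad D=\{c:\hat T_c(x^\star)\ge\beta/2\}.$$

By monotonicity, $D=\{c:\hat x_c\ge x^\star\}$, so $D$ is an initial segment of the ranking. Feasibility gives

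$$\sum_{c\in\mathcal G}\nu_cT_c\ \ge\ \beta/H. \tag{1}$$

Indeed, the sum is at least $\beta/K$ when $\nu$ is uniform, and at least $q$ when $\nu=\pi$.

By Assum. 3, Lem. 1(i) applies to each stratum of $\mathcal G$, and Lem. 1(ii) to each stratum of $\mathcal B$. Apply Markov's inequality to $\sum_{\mathcal G\setminus D}\nu_cT_c$ and to $\nu(\mathcal B\cap D)$. Except with probability $2\gamma+2\varepsilon H/\kappa=\delta/2$,

$$\sum_{c\in\mathcal G\cap D}\nu_cT_c\ge\frac\beta{2H}\qquad\text{and}\qquad\nu(\mathcal B\cap D)\le\frac\kappa{2H}. \tag{2}$$

Fix a codebook satisfying (2). Until a member with label in $\Sigma_{\tau,x^\star}$ appears, all such members remain unrevealed. Each query therefore finds one with conditional probability at least $p:=\frac H\kappa\sum_c\omega_cT_c$.

If $\nu(D)\le\kappa/H$, then $\omega=\nu$ on $D$, and the first part of (2) gives $p\ge\beta/(2\kappa)$. Otherwise $\omega$ is supported on $D$. The second part of (2) then puts at least half of its weight outside $\mathcal B$, so $p\ge\beta/(16\kappa)$. In both cases, all $Q$ queries miss with probability at most $\delta/2$. If any query hits, Line 5 returns a correct member.

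Finally, $d=m\ell=O(\beta^{-1}[y+y\log(1+A/y)+\log(1/\varepsilon)])$. We have both $y=O(\log(1/\varepsilon))$ and $y=O(r_0)$. Since $u\mapsto u\log(1+A/u)$ is increasing and concave, the stated bound follows. □

**Remark 1 (Comparison with SIEVE).** At $\kappa=1$, the drift condition is SIEVE's $\Delta\le\beta/8$, the query limit is $\lceil16\beta^{-1}\log(2/\delta)\rceil$, and

$$d=O\Big(\frac1\beta\log\frac{eH}\delta\cdot\log\Big(2+\frac{A}{\log(eH/\delta)}\Big)\Big).$$

SIEVE's other query bound, $O(q^{-1}\log(2/\delta))$, needs no summary: sample strata from $\pi$ and keep the best member. This also covers the case $H<1$.

**Theorem 2 (Optimal summary size).** *For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ such that the following holds for all $K,A,L,q,\beta$ and all $\lambda$ with $C\le\lambda\le H/C$. Put*

$$r:=\frac{\log H}{\log\lambda},\qquad \Phi:=\log\frac H\lambda+r\log\Big(1+\frac Ar\Big).$$

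*Then*

$$\frac{\Phi}{C\beta}\ \le\ b^*(\lambda/\beta)\ \le\ \frac{C\,\Phi}{\beta}.$$

*The upper bound is attained by the signs of an additive sketch, with the budget respected on every run and with drift up to $\beta/\lambda$. The lower bound needs only $O(AH^2/\beta)$ labels and one quality level.*

*Proof outline (complete proof in Apps. A.4–A.7).* The upper bound is Thm. 1 with $\kappa$ proportional to $\lambda$. For the lower bound, each stratum consists of about $1/\beta$ columns of random labels, and the task concerns one random column. The coordinator must reach that column in one hidden stratum. Until it does, the summary and all earlier queries together give it only $O(\beta b)$ information about that column. Reaching it within the budget requires $\Omega(\Phi)$ information. □

The range of $\lambda$ is complete up to constants. By (1), no summary is needed once $\lambda\ge H\log(1/\delta)+1$. For small $\beta$, order $1/\beta$ queries are needed even when the right stratum is known (Anonymous, 2026, Lem. 6).

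## 6 COMPARISON OF SUMMARY SIZES

This comparison is analytic; we ran no experiments. Table 1 takes $q\le\beta/K$, fixed $L$ and $\delta$, and a budget that is a large fixed multiple of $1/\beta$.

**Table 1: Summary size per stratum at a query cost independent of $K$.**

| Summary | Size | Additive |
|---|---|---|
| SIEVE (Anonymous, 2026) | $O(A\beta^{-2}\log K)$ complex numbers | yes |
| Count-min with error $\beta/(8A)$ per label | $O(A\beta^{-1}\log(AK))$ counters | yes |
| Fingerprints of sampled members | $O(\beta^{-1}\log K\log(2A/\beta))$ bits | no |
| **SHORTLIST** | $O(\beta^{-1}\log K\log(2+A/\log K))$ bits | yes, before taking signs |
| **Any summary** | $\Omega(\beta^{-1}\log K\log(2+A/\log K))$ bits | not required |

**Standard tools.** The second and third rows are routine substitutions into the model, listed for comparison. They show that linear dependence on $1/\beta$ is available from existing sketches. Thm. 2 identifies the joint optimum. In particular, tasks with up to $\log K$ feasible labels need no more bits, up to a constant, than tasks with one.

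**Two regimes.** For fixed $A$, the optimal size is $\Theta(\beta^{-1}\log(H/\lambda))$. Raising $\lambda$ from a constant to $\sqrt H$ then saves only a constant factor. For $A\ge H$, the optimal size is $\Theta(\beta^{-1}\log A\,\log H/\log\lambda)$, and the same increase saves a factor of order $\log H$.

**The earlier threshold.** The $\beta^{-2}\log K$ lower bound remains valid in its Gaussian readout model. Thm. 1 shows that it does not extend to additive sketches in general, even at one bit per coordinate.

## 7 CONCLUSION

We determined, up to constants depending on $\delta$, how many bits each group must publish to support discovery within a given query budget. The signs of an additive sketch meet this bound, so additivity costs only a constant factor in published size.

The constants in Lem. 1 are large, and the improvement is asymptotic. We do not claim optimal dependence on $\delta$, and we do not reproduce SIEVE's instance-dependent bound on expected cost. The lower bound is a worst case over task classes, so a small known class may admit shorter summaries.

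## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A APPENDIX

Apps. A.2–A.3 analyze the sketch, and Apps. A.4–A.6 prove the lower bounds. Both lower bounds start from Lem. 2.

**Table 2: Location of the proofs.**

| Result | Proof |
|---|---|
| Readouts and amplitudes (Prop. 1) | App. A.2 |
| Accuracy of the statistic (Lem. 1) | App. A.3 |
| Reduction from adaptive discovery | App. A.4 |
| Lower bound with one hidden label | App. A.5 |
| Lower bound with many hidden labels | App. A.6 |
| Optimal summary size (Thm. 2) | App. A.7 |

### A.1 Conventions

Logarithms and mutual information use base $e$. We use three standard facts.

**(F1) Chernoff bounds.** Let $X$ be a sum of independent $[0,1]$-valued variables, and let $z\in(0,1]$.

- If $\mathbb EX\ge u$, then $\mathbb P(X\le(1-z)u)\le e^{-z^2u/2}$.
- If $\mathbb EX\le u$, then $\mathbb P(X\ge(1+z)u)\le e^{-z^2u/3}$.
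- If $\mathbb EX\le zt$, then $\mathbb P(X\ge t)\le e^{-t[\log(1/z)-1+z]}$.

**(F2) Gaussian concentration.** For $Y\sim\mathcal N(0,1)$ and real $u$, $\ \mathbb Ee^{u(|Y|-\mu)}\le e^{u^2/2}$. This is the bound for 1-Lipschitz functions (Boucheron et al., 2013, Thm. 5.5).

**(F3) Information from an event.** Suppose an event has probability at least $p$ under the joint law of $(V,Y)$, and at most $z\le1$ under the product of the marginals. Then $I(V;Y)\ge p\log(1/z)-\log2$. This is data processing applied to the event's indicator.

### A.2 Proof of Proposition 1

Condition on $Z$. The vector $Y_j:=\sum_\sigma\alpha_{\sigma j}G_{\sigma j}$ is standard Gaussian and is a positive multiple of $S_{cj}$. Also, $G_{\sigma j}-\alpha_{\sigma j}Y_j$ is centered and independent of $Y_j$. Hence $\mathbb E[\langle G_{\sigma j},\operatorname{sign}Y_j\rangle\mid Z]=\alpha_{\sigma j}\mu\ell$, which is the first claim.

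The inverse square of a standard Gaussian has the Lévy law, with Laplace transform $e^{-\sqrt{2u}}$. For independent standard Gaussians and $c_i\ge0$, it follows that

$$\sum_ic_i^2Z_i^{-2}\ \overset{d}{=}\ \Big(\sum_ic_i\Big)^2Z_1^{-2}. \tag{3}$$

Let $n_\sigma$ be the number of members with label $\sigma$. By (3), $n_\sigma^2Z_{\sigma j}^{-2}$ has the law of a sum of $n_\sigma$ independent Lévy variables. Give each member one such variable. Then $\alpha_{\sigma j}^2$ has the law of the share of their total held by the members with label $\sigma$. By exchangeability, its mean is $p_\sigma$. □

### A.3 Proof of Lemma 1

Write $\Sigma^+=\Sigma_{\tau,x}$ and $T=T_c^0(x)$. Let $\xi_W$ and $\alpha_W$ be the vectors of readouts and amplitudes indexed by $W$. Then $\hat T_c(x)\ge\beta/2$ exactly when some witness has $\|\xi_W\|_2\ge\sqrt{y/2}$.

**Step 1 (noise on one witness).** Condition on $Z$, which fixes the witnesses. Take one coordinate of one block, and suppress both indices. For a real vector $v=(v_\sigma)$, put $\psi=\sum_\sigma v_\sigma\alpha_\sigma$. Projecting $\sum_\sigma v_\sigma G_\sigma$ onto $Y=\sum_\sigma\alpha_\sigma G_\sigma$ gives

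$$\sum_\sigma v_\sigma\big(G_\sigma\operatorname{sign}Y-\mu\alpha_\sigma\big)\ \overset d=\ \psi(|Y|-\mu)+\sqrt{\|v\|_2^2-\psi^2}\;Y',$$

where $Y'$ is an independent standard Gaussian. By (F2), the exponential of this variable has mean at most $e^{\|v\|_2^2/2}$. Coordinates and blocks are independent, so for every $v\in\mathbb R^W$,

$$\mathbb E\,e^{\langle v,\xi_W-\alpha_W\rangle}\le e^{\|v\|_2^2/(2\mu^2\ell)}\le e^{\|v\|_2^2/\ell}.$$

Averaging over $v\sim\mathcal N(0,\frac\ell4I)$ gives

$$\mathbb E\,e^{\ell\|\xi_W-\alpha_W\|_2^2/8}\le2^{|W|/2}\le2^{k/2}.$$

Thus $\|\xi_W-\alpha_W\|_2>\sqrt y/25$ has probability at most $2^{k/2}e^{-\ell y/5000}$.

**Step 2 (noise on all witnesses).** Since $e\sqrt2<4$ and $y\le k\le30y$,

$$\binom{A+k}{k}2^{k/2}\le\Big(4+\frac{4A}k\Big)^k\le\Big(4+\frac{4A}y\Big)^{30y}.$$

By the choice of $\ell$, except with probability $\varepsilon/3$,

$$\|\xi_W-\alpha_W\|_2\le\sqrt y/25\quad\text{for every witness }W. \tag{4}$$

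**Step 3 (sparse strata).** Suppose $T\le\beta/(4\kappa)$. The sum $X=\sum_j\sum_{\sigma\in\Sigma^+}\alpha_{\sigma j}^2$ has $m$ independent terms in $[0,1]$, one per block. By Prop. 1, its mean is at most $y/(4\kappa)$.

Apply the third bound of (F1) with $t=4y/9$ and $z=9/(16\kappa)$. The quantity $\log(1/z)-1+z$ exceeds $1/8$ at $\kappa=1$, and its derivative in $\log\kappa$ is $1-z\ge7/16$. It is therefore at least $\frac18\log(e\kappa)$, and

$$\mathbb P(X\ge4y/9)\le(e\kappa)^{-y/18}\le\varepsilon/2.$$

If $X<4y/9$ and (4) holds, every witness has $\|\xi_W\|_2\le(\frac23+\frac1{25})\sqrt y<\sqrt{y/2}$. This proves (ii).

**Step 4 (truncating the amplitudes).** Fix $\sigma$ with $p=p_\sigma>0$, and define

$$\phi_\sigma(u):=\mathbb E\big[\alpha_{\sigma j}^2\mathbf 1\{|Z_{\sigma j}|\le u\}\big].$$

By (3), conditionally on $|Z_{\sigma j}|=z$,

$$\alpha_{\sigma j}^2\ \overset d=\ \frac{p^2Z'^2}{p^2Z'^2+(1-p)^2z^2},\qquad Z'\sim\mathcal N(0,1).$$

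The mean of this variable is non-increasing in $z$. So is the density of $|Z_{\sigma j}|$, which is at most $\mu<1$. Hence $\phi_\sigma$ is concave, with $\phi_\sigma(0)=0$ and $\phi_\sigma(\infty)=p$.

If $p\le1/2$, the conditional mean is at most $4p^2/z^2$, so

$$p-\phi_\sigma(28p)\le\int_{28p}^\infty4p^2z^{-2}\,dz=p/7.$$

If $p>1/2$, then $p-\phi_\sigma(28p)\le\mathbb P(|Z_{\sigma j}|>28p)\le1/(28p)\le p/7$. By concavity, in both cases,

$$\phi_\sigma(28\theta p_\sigma)\ge\tfrac67\theta p_\sigma\qquad(0\le\theta\le1). \tag{5}$$

**Step 5 (dense strata).** Suppose $T\ge7\beta/8$. Put $\theta=7\beta/(8T)$ and

$$W^*:=\{(\sigma,j):\sigma\in\Sigma^+,\ |Z_{\sigma j}|\le28\theta p_\sigma\}.$$

This set is a witness whenever $|W^*|\le30y$. Its size is a sum of independent indicators, with mean at most $28\mu\theta Tm=24.5\mu y\le20y$. By (F1), it exceeds $30y$ with probability at most $e^{-5y/3}\le\gamma/3$.

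The quantity $\|\alpha_{W^*}\|_2^2$ is a sum of $m$ independent terms in $[0,1]$. By (5), its mean is at least $\frac67\theta Tm=3y/4$. It is therefore below $9y/16$ with probability at most $e^{-3y/128}\le\gamma/3$.

Outside these two events, (4) gives $\|\xi_{W^*}\|_2\ge(\frac34-\frac1{25})\sqrt y>\sqrt{y/2}$. The total failure probability is at most $2\gamma/3+\varepsilon/3\le\gamma$, which proves (i). □

### A.4 Lower bounds: setting and a reduction

Throughout Apps. A.4–A.6, assume $C\le\lambda\le H/C$, with $C$ sufficiently large in terms of $\delta$. Let $b=b^*(\lambda/\beta)$, and put

$$\eta=1-\delta,\qquad h=\lfloor H/2\rfloor,\qquad w=\lfloor1/\beta\rfloor,\qquad s=\lfloor16\lambda w/\eta\rfloor,\qquad\zeta=\sqrt{\lambda/H}.$$

Note that $h\ge H/4$ and $w\ge1/(2\beta)$.

**Definition 3 (Array ensemble).** Take positive integers $R$ and $a<U$ with $Ra\le A$, and put $\rho=a/U$. The labels are $[R]\times[w]\times[U]$, together with one label that is never feasible.

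- Each stratum $c\le h$ has an array $X_c\in[U]^{R\times w}$. Every cell $(i,j)$ contributes $n_0:=\max\{2s,K\}$ members with label $(i,j,X_c(i,j))$.
- Each remaining stratum has one member, with the infeasible label.
- A task consists of a column $J\in[w]$ and sets $\Gamma_1,\dots,\Gamma_R\subset[U]$ of size $a$. Its feasible labels are the $(i,J,u)$ with $u\in\Gamma_i$, all of quality 1.

Under the *planted law* $\mathbb P$, the arrays, the column $J$ and an index $c^\star\in[h]$ are uniform and independent. Write $X=(X_{c^\star}(i,J))_{i\le R}$, with entries $X^{(i)}$. Independently for each $i$, the set $\Gamma_i$ is uniform among the $a$-sets containing $X^{(i)}$. Under the *null law* $\mathbb P_0$, the sets are instead uniform and independent of each other and of everything else.

Every planted instance is feasible, with $x^\star=1$. Indeed, $T_{c^\star}(1)=1/w\ge\beta$ and $\pi_{c^\star}\ge1/(2h)\ge1/H$, so $T^{(\beta)}(1)\ge\beta/H\ge q$.

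**Lemma 2 (Reduction).** *Suppose that either*

*(a) $R=1$ and $\rho\le H^{-2}$, or*

*(b) $\rho\le\lambda^{-2}$ and $\rho R\ge2\log H$.*

*Then there is a random variable $V$ such that, under $\mathbb P$, $V\to X\to\Gamma$ is a Markov chain and $I(V;X)\le2\beta b$. Moreover, some event $E$ determined by $(V,\Gamma)$ has probability at least $\eta/2$ under their joint law, and at most $\zeta$ under the product of their marginals.*

*Proof.* Take $b$-bit summaries and a coordinator as in Def. 2 for this task class. Generate the query answers from independent uniform orderings of the members, where a member is identified by its cell and copy number.

**Truncation.** Replace a blind pick by one more query. The expected number of queries is then at most $\lambda/\beta+1\le4\lambda w$. Stop the run after $s$ queries. By Markov's inequality, the truncated run reveals a qualified member with $\mathbb P$-probability at least $3\eta/4$. The truncated run is also defined on null instances, if we let it stop wherever its behavior is unspecified. At least half of every stratum $c\le h$ remains unrevealed throughout.

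**Other strata rarely help.** For $c\le h$ with $c\ne c^\star$, the number of qualified cells is $\mathrm{Bin}(R,\rho)$. In case (a), all these numbers are zero except with probability $h\rho\le1/H$.

In case (b), (F1) shows that all of them are at most $6\rho R$, except with probability $he^{-\rho R}\le1/H$. On such an instance, a query outside $c^\star$ finds a qualified member with conditional probability at most $12\rho/w$. The run therefore finds one with probability at most $12\rho s/w\le192/(\eta\lambda)$.

In either case, the total is at most $\eta/4$ for large $C$. Let $E$ be the event that the run reveals a member of column $J$ of stratum $c^\star$. We have shown that $\mathbb P(E)\ge\eta/2$.

**The null run.** Each query reveals a member of column $J$ with conditional probability at most $2/w$. The expected number of strata in which this happens is at most $2s/w$. Under $\mathbb P_0$, the index $c^\star$ is independent of the run. Hence

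$$\mathbb P_0(E)\le\frac{2s}{wh}\le\frac{128\lambda}{\eta H}\le\zeta.$$

**The view.** Let $V_0$ consist of $c^\star$, the public string, the coordinator's coins, all member orderings, and all arrays except $X_{c^\star}$. Order the columns by their first appearance in the ordering of stratum $c^\star$. This order, written $\prec$, is determined by $V_0$. Let $Y_j$ be column $j$ of $X_{c^\star}$, so that $X=Y_J$. Define

$$V:=(V_0,\ J,\ M_{c^\star},\ Y_{\prec J}).$$

From $(V,\Gamma)$ we can simulate the run until it stops or requests the first member of column $J$ in $c^\star$. This is possible because all earlier members of that stratum lie in columns $j\prec J$. So $E$ is determined by $(V,\Gamma)$, through the same function under both laws.

The Markov property holds by construction. The variable $V$ has the same law under $\mathbb P$ and $\mathbb P_0$, and $\Gamma$ is uniform under both. The null law of $(V,\Gamma)$ is therefore the product of its planted marginals.

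**Information.** The column $X$ is independent of $(V_0,J,Y_{\prec J})$, and $J$ is independent of $(V_0,X_{c^\star},M_{c^\star})$. Applying the chain rule in the order $\prec$, conditionally on $V_0$, gives

$$I(V;X)=\frac1w\sum_{j=1}^wI(M_{c^\star};Y_j\mid V_0,Y_{\prec j})=\frac1wI(M_{c^\star};X_{c^\star}\mid V_0)\le\frac{b\log2}{w}\le2\beta b.\qquad\square$$

### A.5 One hidden label

**Lemma 3.** $\ \beta b\ge\frac\eta{64}\log(AH/\lambda)$.

*Proof.* Apply Lem. 2(a) with $R=1$, $a=A$ and $U=A\lceil H^2\rceil$. Let $f_V$ be the conditional distribution of $X$ given $V$. The likelihood ratio of the joint law of $(V,\Gamma)$ to the product law is $f_V(\Gamma)/\rho$. With $\theta=\zeta^{-1/2}$,

$$\eta/2\le\mathbb P(E)\le2\theta\zeta+\mathbb P\big(f_V(\Gamma)>2\rho\theta\big).$$

Given $(V,X)$, each element other than $X$ lies in $\Gamma$ with probability $(a-1)/(U-1)\le\rho$. Markov's inequality gives $\mathbb P(f_V(\Gamma\setminus\{X\})>\rho\theta)\le1/\theta$. Consequently,

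$$\mathbb P\big(f_V(X)>\rho\theta\big)\ge\eta/2-3\sqrt\zeta\ge\eta/4.$$

For each value of $V$, at most $1/(\rho\theta)$ elements have mass above $\rho\theta$. Under the product law of $V$ and $X$, the same event therefore has probability at most $1/(U\rho\theta)=1/(A\theta)$. Since $\theta=(H/\lambda)^{1/4}$, (F3) yields

$$2\beta b\ \ge\ \frac\eta4\log(A\theta)-\log2\ \ge\ \frac\eta{32}\log\frac{AH}\lambda.\qquad\square$$

### A.6 Many hidden labels

We use the following form of Bristiel & Caputo (2024, Thm. 1.1). Let $2\le a\le U$, and let $f\ge0$ have mean 1 under the uniform law on $[U]$. Let $\bar f_\Gamma$ be its average on a uniform $a$-subset $\Gamma$. Then

$$\mathbb E\big[\bar f_\Gamma\log\bar f_\Gamma\big]\le\chi\,\mathbb E[f\log f],\qquad\chi:=1-\frac{\log a}{\log U}=\frac{\log(1/\rho)}{\log U}. \tag{6}$$

Their statement is that the mean entropy of $f$ inside $\Gamma$ is at least $\frac{\log a}{\log U}\mathbb E[f\log f]$. That mean entropy equals $\mathbb E[f\log f]-\mathbb E[\bar f_\Gamma\log\bar f_\Gamma]$, which gives (6).

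**Lemma 4 (Contraction).** *In the planted array ensemble with $a\ge2$, every Markov chain $V\to X\to\Gamma$ satisfies $I(V;\Gamma)\le\chi I(V;X)$.*

*Proof.* First let $R=1$. If $f$ is the density of $X$ given $V$ with respect to the uniform law, then $\bar f_\Gamma$ is the density of $\Gamma$ given $V$. Averaging (6) over $V$ proves the claim.

For general $R$, we use the standard tensorization. The pairs $(X^{(i)},\Gamma_i)$ are independent, and $(V,\Gamma_{<i})\to X^{(i)}\to\Gamma_i$ is a Markov chain. Hence

$$I(V;\Gamma)=\sum_iI(V,\Gamma_{<i};\Gamma_i)\le\chi\sum_iI(V,\Gamma_{<i};X^{(i)})\le\chi\sum_iI(V,X^{(<i)};X^{(i)})=\chi I(V;X).$$

The second inequality holds because $\Gamma_{<i}$ is generated from $X^{(<i)}$ with fresh randomness. □

**Lemma 5.** *If $\lambda\le\sqrt H$ and $A>\lambda^8r$, then $\beta b\ge\frac\eta{192}\,r\log(1+A/r)$.*

*Proof.* Choose

$$\rho=1/\lceil\lambda^2\rceil,\qquad R=\lceil2\rho^{-1}\log H\rceil,\qquad a=\lfloor A/R\rfloor,\qquad U=a/\rho.$$

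These parameters satisfy condition (b) of Lem. 2. For large $C$, we have $R\le5\lambda^2\log H\le\lambda^3r$. Since $\sqrt{A/r}>\lambda^4$,

$$a\ \ge\ \frac{A}{2\lambda^3r}\ \ge\ \frac\lambda2\sqrt{A/r}\ \ge\ \sqrt{1+A/r}\ \ge\ 2.$$

Also $\log(1/\rho)\le3\log\lambda$, so $\chi\le6\log\lambda/\log(1+A/r)$.

Applying (F3) to the event $E$, with $\zeta\le H^{-1/4}$, gives

$$I(V;\Gamma)\ge\frac\eta8\log H-\log2\ge\frac\eta{16}\log H.$$

By Lems. 2 and 4,

$$\frac\eta{16}\log H\ \le\ 2\chi\beta b\ \le\ \frac{12\,\beta b\log\lambda}{\log(1+A/r)}.$$

Rearranging proves the claim. □

### A.7 Proof of Theorem 2

**Upper bound.** Take $\kappa=\lambda/(18\log(2/\delta))$. For large $C$, we have $1\le\kappa\le H$ and $\log(e\kappa)\ge\frac12\log\lambda$. Thm. 1 then uses $\lceil8\lambda/(9\beta)\rceil\le\lambda/\beta$ queries and tolerates drift $\beta/(8\kappa)\ge\beta/\lambda$. Since $r\ge1$ and $H/\lambda\ge C$,

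$$r_0=O_\delta(r)\qquad\text{and}\qquad\log\frac{eH}{\kappa\delta}=O_\delta\Big(\log\frac H\lambda\Big).$$

The summaries therefore have $O_\delta(\Phi/\beta)$ bits.

**Lower bound.** Lem. 3 gives $\log(H/\lambda)\le\log(AH/\lambda)\le64\beta b/\eta$. It remains to bound $\Psi:=r\log(1+A/r)$. There are three cases.

- If $\lambda>\sqrt H$, then $1\le r<2$, so $\Psi\le2\log(2A)\le2\log(AH/\lambda)\le128\beta b/\eta$.
- If $\lambda\le\sqrt H$ and $A\le\lambda^8r$, then $\Psi\le9r\log\lambda=9\log H\le18\log(H/\lambda)\le1152\beta b/\eta$.
- Otherwise, Lem. 5 gives $\Psi\le192\beta b/\eta$.

**Conclusion.** In every case,

$$b^*(\lambda/\beta)\ \ge\ \frac{1-\delta}{1216}\cdot\frac\Phi\beta.$$

Both ensembles use one quality level and $RwU+1=O(AH^2/\beta)$ labels. Enlarging $C$ to cover the constants in the two bounds completes the proof. □
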